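# The Capacity of Adversarially Robust Forest Relabeling

Claude

*Autonomous unpublished manuscript*

**Abstract.** Robust relabeling, due to Vos and Verwer, assigns class labels to the leaves of one decision tree so as to maximize adversarial accuracy on the training data. Its natural extension chooses real leaf values for all trees of a forest jointly. We determine how far this extension can overfit in binary classification. A fixed forest of $k$ trees with at most $s\ge2$ splits each has VC dimension at most $N+1$, where $N=ks$. We prove that the worst-case VC dimension of its adversarial loss is $(1+o(1))N\log_2k$ as $k\to\infty$. The upper bound holds for arbitrary perturbation sets and improves the $O(Nk\log s)$ given by earlier work. The matching construction uses $l_\infty$ perturbations and $O(k+\log s)$ features. For any fixed number of features from three onward, the answer is $\Theta(N\log\min\{k,\log N\})$. In the worst case over forests and tie-breaking rules, optimal joint relabeling therefore needs a factor $\Theta(\log k)$ more data than relabeling with class labels.

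**Keywords:** Tree ensembles · Adversarial examples · VC dimension

## 1 Introduction

Tree models can be made more robust after training by keeping their splits and changing their leaves. Vos and Verwer [19] showed that the best such change for a single tree can be computed from a minimum vertex cover, for any choice of perturbation sets. Optimizing exactly on the training data is statistically safe here. A tree with $L$ leaves has only $2^L$ labelings, however strong the attacker is.

For ensembles their method treats each tree separately, and its optimality guarantee is lost. On one of their datasets the relabeled random forest and boosted ensemble fall to the accuracy of the majority class [19, Table 5]. The obvious improvement is to optimize all leaves jointly and to let them keep real values, as in gradient boosting. The attacker then chooses among exponentially many combinations of leaves. Existing bounds [2,17] allow this to multiply the required amount of data by the number of trees or more.

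In this work we determine the true worst-case factor. We measure it by the *capacity* of a forest, the VC dimension of its adversarial loss as the leaf values vary. No attacker can raise the capacity of $k$ trees with $N$ splits beyond $(1+o(1))N\log_2k$, and we construct forests on which an $l_\infty$ attacker reaches this value. Two splits per tree suffice for the construction, while one does not. We also find the order of the capacity for every fixed number $m\ge3$ of features. Table 1 summarizes the results.

Finally, we derive consequences for sample sizes, for forests whose splits are also learned, and for multiple-instance learning. Our lower bounds limit what training optimality alone can guarantee. They do not apply to every learner, as we explain in Sect. 5.1.

**Table 1.** Worst-case capacity of $k\ge2$ trees with at most $s$ splits each, where $N=ks$. The first two rows hold both for $l_\infty$ balls and for arbitrary perturbation sets.

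| Setting | Bound from [2,17] | This work |
|---|---|---|
| $s\ge2$, unrestricted features | $O(Nk\log s)$ | $(1+o(1))N\log_2 k$ |
| $s\ge2$, fixed $m\ge3$ features | $O(N\min\{k\log s,\log N\})$ | $\Theta(N\log\min\{k,\log N\})$ |
| Stumps, $l_\infty$ balls | $O(k^2)$ | $\Theta(k)$ |
| Stumps, arbitrary sets | $O(k^2)$ | $(1+o(1))k\log_2 k$ |

## 2 Background Information

### 2.1 Relabeling Forests

A *$(k,s)$-forest* $F$ consists of $k\ge2$ decision trees on $\mathbb R^m$, each with at most $s\ge1$ splits. Every split compares one feature with a threshold. We write $N=ks$, and all logarithms have base 2.

A *labeling* $c$ gives every leaf a real value. Let $\phi(x)$ be the 0/1 vector marking the $k$ leaves that $x$ reaches. The forest predicts 1 if the score $\langle c,\phi(x)\rangle$ is positive, and 0 otherwise. The coordinates of $\phi(x)$ have the same sum in every tree, so these vectors span a space of dimension at most $k(s+1)-(k-1)=N+1$. The ordinary VC dimension is therefore at most $N+1$.

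### 2.2 Robust Capacity

As in [19], sample $i$ has a label $y_i\in\{0,1\}$ and a nonempty perturbation set $S(i)$. A labeling is *correct* on the sample if the forest predicts $y_i$ on all of $S(i)$. A set of samples is *shattered* if, for each of its subsets, some labeling is correct on exactly that subset.

We write $\operatorname{cap}(F)$ for the largest size of a shattered set. We write $\operatorname{cap}_\infty(F)$ when every $S(i)$ must be an $l_\infty$ ball of a given radius $\epsilon>0$. By rescaling, the worst case over forests does not depend on $\epsilon$. These are instances of the adversarial VC dimension of Cullina et al. [6].

Capacity $N+1$ is easy to reach. If we place $N$ widely spaced thresholds on one feature, with $s$ in each tree, the labelings express every function on the resulting $N+1$ intervals.

### 2.3 Generalization Under Attack

If a class has VC dimension $d$ and every sample has at most $r\ge2$ perturbations, its adversarial loss has VC dimension $O(d\log r)$. Sabato and Tishby [17] proved this for multiple-instance learning, and Attias et al. [2] for robust learning. A forest distinguishes at most $\min\{(s+1)^k,(N+1)^m\}$ inputs, which gives the middle column of Table 1. The general bound is tight for halfspaces [17], but that construction uses points on circles rather than leaf indicators. We know of no earlier superlinear lower bound for a fixed forest.

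Without a bound on $r$, minimizing the adversarial training error can fail entirely [15]. Montasser [14] and Hanneke and Shaeiri [9] recently showed that aggregating many such minimizers restores a sample complexity linear in $d$. Their output need not belong to the original class. We study what a single relabeling of the given forest can fit.

## 3 Capacity of a Forest

### 3.1 Counting Attacks

The earlier bounds consider all perturbations of all samples. We consider only the best attack on each sample, and show that the leaf counts of these attacks determine all of them. This is the familiar fact that a vertex of a Minkowski sum decomposes uniquely. Elizalde and Woods [8] used Minkowski sums to count inference functions of graphical models, and the argument also resembles Chow's theorem [5].

For fixed signs $\sigma_1,\dots,\sigma_n$, call $\sum_i\sigma_i\phi(x_i)$ a *load vector*. Let $A(n)$ be the largest number of distinct load vectors for any one choice of signs. Let $\Pi(n)$ be the largest number of correct/incorrect patterns that labelings produce on $n$ samples.

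**Lemma 1.** *For $n\ge N+1$ we have $\Pi(n)\le A(n)\,(en/(N+1))^{N+1}$.*

*Proof.* Put $\sigma_i=1$ if $y_i=0$ and $\sigma_i=-1$ otherwise. The set $V_i=\{\sigma_i\phi(x):x\in S(i)\}$ is finite. For a labeling $c$, order vectors by their inner product with $c$, breaking ties lexicographically. This order $\preceq_c$ is total and invariant under translation. Let $v_i(c)$ be the largest element of $V_i$. Then $c$ is correct on sample $i$ exactly when it predicts $y_i$ at a point that gives $v_i(c)$.

Suppose that $\sum_iv_i(c)=\sum_iv_i(c')$. We have $v_i(c')\preceq_c v_i(c)$ for every $i$, and one strict inequality would make the sums differ. Hence $v_i(c')=v_i(c)$ for all $i$.

The labelings thus fall into at most $A(n)$ groups, and within a group the pattern is determined by the predictions at $n$ fixed points. By Sauer's lemma [18], a class of VC dimension at most $N+1$ has at most $(en/(N+1))^{N+1}$ prediction patterns on these points. □

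**Theorem 1.** *Every $(k,s)$-forest satisfies*
$$\operatorname{cap}(F)\le N\bigl(\log k+2\log\log k+O(1)\bigr),$$
*where the implied constant is absolute.*

*Proof.* Let $n=aN$ with $a\ge2$. Within one tree, a load vector has at most $s+1$ integer entries. Their sum is fixed and their absolute values add up to at most $n$. Dropping one entry shows that there are at most $2^s\binom{n+s}{s}\le(4eak)^s$ possibilities. Lemma 1 gives
$$\Pi(aN)\le(4eak)^N(ea)^{N+1}.\tag{1}$$
If $n$ samples are shattered, then
$$a\le\log k+\log(4ea)+(1+1/N)\log(ea).$$
This implies $a=O(\log k)$. Substituting that bound on the right and using $N\ge k$ proves the theorem. □

### 3.2 Storing Bits in an Ordering

To match Theorem 1, each leaf value must store almost $\log k$ bits that attacks can read. We store these bits in the *order* of the leaf values. An attacker who must pay for exactly $r$ of the leaves does best by taking the $r$ cheapest, and so reveals a prefix of the order. We therefore need a small circuit that reads new information from each prefix. We identify subsets of $[g]=\{1,\dots,g\}$ with vectors in $\{0,1\}^g$.

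**Lemma 2.** *For an integer $b\ge1$ let*
$$M=(b+1)2^b,\quad H=Mb,\quad T=b^32^b,\quad g=Mb^2+2H=b(b+1)(b+2)2^b.$$
*There is a map $h:\{0,1\}^g\to\{0,1\}^b$, computed by a circuit with $O(g)$ binary gates, with the following property. For all words $\mu_1,\dots,\mu_T\in\{0,1\}^b$ there is an ordering of $[g]$ whose prefix of length $H+i$ is mapped to $\mu_i$, for every $i\in[T]$. Moreover, $Tb\ge(b-3)g$.*

*Proof.* Divide $[g]$ into $M$ batches of $b^2$ data elements, $b$ marker elements for each batch, and $H$ padding elements. Given a set $z$, the presence or absence of the markers of a batch spells a word in $\{0,1\}^b$, which we call the color of the batch. Let $h(z)$ be the XOR of the colors of those batches that have an odd number of data elements in $z$. This takes $O(Mb^2)=O(g)$ gates.

Put $\mu_0=0$ and $\delta_i=\mu_i\oplus\mu_{i-1}$. If a word occurs $\nu$ times among the $\delta_i$, assign it as the color of $\lceil\nu/b^2\rceil$ batches. This uses at most $T/b^2+2^b=M$ batches. Give the others color 0.

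Begin the ordering with the markers that spell these colors, and add padding until there are exactly $H$ elements. For $i=1,\dots,T$, append an unused data element of color $\delta_i$. Then append all remaining elements. The prefix of length $H+i$ is mapped to $\delta_1\oplus\dots\oplus\delta_i=\mu_i$.

Finally, $Tb/g=b^3/((b+1)(b+2))\ge b-3$. □

### 3.3 Reading Bits with an Attack

Most trees of our forest store orderings. The rest force the attacker to evaluate $h$, in the spirit of the encoding of satisfiability by Kantchelian et al. [12]. All stored orderings share one circuit, so it takes up a vanishing fraction of the forest.

**Theorem 2.** *For all $k\ge2$ and $s\ge2$ there is a $(k,s)$-forest on $O(k+\log s)$ features with*
$$\operatorname{cap}_\infty(F)\ge N\bigl(\log k-4\log\log k-O(1)\bigr),$$
*where the implied constants are absolute.*

*Proof.* We may assume that $k$ is large. Apply Lemma 2 with $b=\lfloor\log k-4\log\log k\rfloor$, so that $g\le k/\log k$.

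Take $\epsilon=1/4$ and put every threshold at $1/2$, so that each feature acts as a bit. A sample *fixes* a bit by having coordinate 0 or 1. It leaves the bit *free* for the attacker by having coordinate $1/2$. All samples have label 0, so an attack succeeds exactly when it reaches a positive score.

*Memory trees.* We use bits $z_j$ and $u_{\beta,j}$ for $j\in[g]$ and $\beta\in[B]$, where the number $B$ of blocks is chosen below. We also use $\lceil\log(s-1)\rceil$ selector bits that encode a number in $[s-1]$. Tree $(\beta,j)$ is defined as follows.

- If $u_{\beta,j}=0$, go to leaf $0$.
- Otherwise, if $z_j=0$, go to leaf $*$.
- Otherwise, use $s-2$ splits to go to the leaf $\ell\in[s-1]$ named by the selector.

This tree has $s$ splits. For each $\beta$ and each $\ell\in\{0,\dots,s-1\}$, choose any $T$ words and encode them by Lemma 2. Let $\pi_{\beta,\ell}(j)\in[g]$ be the position of $j$ in the resulting ordering. Put $g_0=0$ and $g_\ell=g$ for $\ell\ge1$. Leaf $*$ gets value 0, and leaf $\ell$ gets value $-\pi_{\beta,\ell}(j)-g_\ell$.

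*Checking trees.* Add bits that encode integers $r\le g$, $p\le b$ and $\theta\le2g^2$ in binary. Since $g$ bits can be counted with $O(g)$ gates, a circuit of $O(g)$ NAND gates tests whether $|z|=r$ and bit $p$ of $h(z)$ is 1.

Give each gate its own output bit. For a gate with inputs $\alpha,\alpha'$ and output $\gamma$, write $\bar\gamma=1-\gamma$ and take Rosenberg's penalty [16]
$$\alpha\alpha'-2\alpha\bar\gamma-2\alpha'\bar\gamma+3\bar\gamma.$$
It is 0 if $\bar\gamma=\alpha\alpha'$ and at least 1 otherwise. Let $Q$ be the sum of these penalties plus the negated output bit of the circuit. Then $Q=0$ if all gate bits are right and the circuit accepts, and $Q\ge1$ otherwise.

A multiple of a product of two literals is a tree with two splits. Hence, for an absolute constant $C$, at most $Cg$ trees add
$$\theta+\tfrac12+(B-1)\tfrac{g(g+1)}2-(2g^2+1)Q$$
to the score. Take $B=\lfloor k/g\rfloor-C$ and fill up the forest with constant trees of value 0.

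*Samples.* There is one sample for each $(\beta,\ell,i,p)\in[B]\times\{0,\dots,s-1\}\times[T]\times[b]$. It fixes $p$, $r=H+i$ and $\theta=r(r+1)/2+rg_\ell$. It leaves $z$ and the gate bits free. It fixes $u_{\beta',j}=0$ for all $\beta'\ne\beta$, so every other block contributes $-g(g+1)/2$. For block $\beta$ there are two cases.

- If $\ell\ge1$, the sample fixes all $u_{\beta,j}=1$ and fixes the selector to $\ell$.
- If $\ell=0$, it leaves all $u_{\beta,j}$ free and fixes the selector to 1. Leaf $*$ has a larger value than leaf 0, which has a larger value than leaf 1. The attacker therefore takes leaf $*$ when $z_j=0$ and leaf 0 when $z_j=1$.

In both cases, the best score for given $z$ and gate bits is
$$\theta+\tfrac12-\sum_{j\in z}\bigl(\pi_{\beta,\ell}(j)+g_\ell\bigr)-(2g^2+1)Q.$$
This is negative if $Q\ge1$. If $Q=0$, then $|z|=r$. The sum then equals $\theta$ when $z$ is the prefix of length $r$, and is at least $\theta+1$ otherwise. So an attack succeeds exactly when the circuit accepts this prefix, that is, when bit $p$ of the $i$-th word stored at $(\beta,\ell)$ is 1.

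The words were arbitrary, and neither the splits nor the samples depend on them. The samples are therefore shattered, and their number is
$$BsTb\ge Bgs(b-3)\ge N\Bigl(1-\frac{C+1}{\log k}\Bigr)(b-3)\ge N(b-C-4).\qquad\square$$

### 3.4 Decision Stumps

Theorem 2 needs $s\ge2$, because an $l_\infty$ attack on stumps treats each feature separately [1].

**Proposition 1.** *Every $(k,1)$-forest has $\operatorname{cap}_\infty(F)=O(k)$.*

*Proof.* The score is a sum of one-dimensional step functions with at most $2k$ pieces in total. An optimal attack maximizes or minimizes each of them on an interval.

The leftmost maximum of every interval in a sequence of length $\lambda$ is determined by its Cartesian tree. This binary tree has the leftmost maximum at its root and is built recursively on both sides, so it has at most $4^\lambda$ possible shapes. The same holds for minima.

The labelings thus fall into at most $4^{4k}$ groups with common optimal attacks. As in Lemma 1, $\Pi(n)\le4^{4k}(en/(k+1))^{k+1}$, so shattering forces $n=O(k)$. □

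## 4 Forests on Few Features

Tabular datasets often have far fewer features than the forest has trees. When the number of features is fixed, the cost of robustness grows like $\log k$ only until it reaches $\log\log N$.

**Theorem 3.** *Fix $m\ge3$. For all $k\ge2$ and $s\ge2$, the maxima of $\operatorname{cap}(F)$ and of $\operatorname{cap}_\infty(F)$ over $(k,s)$-forests on $\mathbb R^m$ are both*
$$\Theta\bigl(N\log\min\{k,\log N\}\bigr),$$
*with constants depending only on $m$.*

### 4.1 Upper Bound

We describe a load vector by a small subsample and small corrections, using the halving method of [13]. We need one result from discrepancy theory [3, Theorem 7.25]. Any set of at most $n$ points in $\mathbb R^m$ can be two-colored so that, in every axis-parallel box, the two color counts differ by at most $\Delta=O_m(\log^{m+1}(2n))$. This extends to multisets by first pairing equal points with opposite colors.

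*Proof of the upper bound.* By Theorem 1 it suffices to prove the bound $O(N\log\log N)$. Suppose that $n=aN$ samples are shattered, with $a\ge2$. Theorem 1 gives $a=O(\log N)$. Let $R$ be a power of two with $a\log N\le R<2a\log N$.

Take a multiset $X$ of at most $n$ points. Color it, keep the smaller color class, and repeat for $\log R$ rounds in total. The remaining multiset $X'$ has at most $N/\log N$ points. Every leaf $t$ is a box, so
$$\bigl|\,|X\cap t|-R\,|X'\cap t|\,\bigr|\le(1+2+\dots+R/2)\Delta<R\Delta.$$

Since $\phi$ takes at most $(N+1)^m$ values, there are $2^{O(N)}$ possibilities for $\sum_{x\in X'}\phi(x)$. There are at most $2N$ leaves, so the number of possibilities for $\sum_{x\in X}\phi(x)$ is at most
$$2^{O(N)}(2R\Delta+1)^{2N}=(\log N)^{O(N)}.$$
A load vector is a difference of two such sums. Lemma 1 now gives $2^n\le(\log N)^{O(N)}$. □

### 4.2 Lower Bound

Three features leave no room for the circuit of Theorem 2. Instead we let the score be the log-likelihood of a Markov chain, and show that random samples distinguish many such chains. We split a string $u\in\{0,1\}^{2D}$ into its first half $v$ and its second half $w$.

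**Lemma 3.** *For large $D$ there is a family $\mathcal P$ of distributions on $\{0,1\}^{2D}$ with $\log|\mathcal P|=\Omega(D2^D\log D)$ and the following properties.*

1. *Under each $P\in\mathcal P$, the half $v$ is uniform and $0<P(w\mid v)\le1/2$.*
2. *Each $\log P(w\mid v)$ has the form $\sum_{i=1}^D\psi_i(u_i,\dots,u_{i+D})$.*
3. *Any two members have total variation distance at least $1/5$.*

*Proof.* Let $K=\lfloor\sqrt D/32\rfloor$. For each $i\in[D]$ and $W\in\{0,1\}^{D-1}$, choose a parameter
$$p_{i,W}\in\{\tfrac14+\tfrac j{2K}:0\le j<K\}.$$
There are $d=D2^{D-1}$ parameters. Draw $v$ uniformly. For $i=1,\dots,D$, put $W_i=(u_{i+1},\dots,u_{i+D-1})$ and $u_{i+D}=u_i\oplus\xi_i$, where $\xi_i$ is a fresh random bit with mean $p_{i,W_i}$. Properties 1 and 2 follow directly.

Every window of $D$ consecutive bits is uniform, by induction. Indeed, given $W_i$, the bit $u_i$ is uniform and independent of $\xi_i$, so $u_{i+D}$ is uniform too. In particular every $W_i$ is uniform.

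A Hamming ball of radius $d/2$ contains at most $2^dK^{d/2}$ parameter vectors. We can therefore greedily choose at least $(K/4)^{d/2}$ vectors that pairwise differ in at least $d/2$ entries. These define $\mathcal P$.

Let $P,P'\in\mathcal P$ be distinct, with parameters $p,p'$. Let $\tau_i\in\{-1,0,1\}$ be the sign of $p_{i,W_i}-p'_{i,W_i}$, and define the following functions of $u$:
$$Z=\sum_i|\tau_i|,\qquad Y=\sum_i\tau_i(\xi_i-p_{i,W_i}),\qquad Y'=\sum_i\tau_i(\xi_i-p'_{i,W_i}).$$
Uniformity of the $W_i$ gives $\mathbb E_PZ\ge D/2$. As $Z\le D$, we get $P(Z\ge D/4)\ge1/3$. On this event,
$$Y'-Y\ge Z/(2K)\ge4\sqrt D.$$

Under $P$, the terms of $Y$ are martingale differences of variance at most $1/4$. Chebyshev's inequality gives $P(|Y|\ge2\sqrt D)\le1/16$, and likewise $P'(|Y'|\ge2\sqrt D)\le1/16$. The event $Y'\ge2\sqrt D$ thus has probability at least $1/3-1/16$ under $P$ and at most $1/16$ under $P'$. The difference exceeds $1/5$. □

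Next we compare these distributions with shared random thresholds, a device known from correlated sampling [11]. A *test* consists of a string $v$ and numbers $U_w\in(0,1]$ for $w\in\{0,1\}^D$. A distribution $P$ *fails* the test if $P(w\mid v)>U_w$ for some $w$.

**Lemma 4.** *For large $D$ there are $n_0=\Omega(D2^D\log D)$ tests such that, for each subset of them, some $P\in\mathcal P$ fails exactly that subset.*

*Proof.* Draw $v$ and all $U_w$ independently and uniformly. Fix distinct $P,P'\in\mathcal P$ and condition on $v$. Put
$$\delta_v=\sum_w\max\{0,P(w\mid v)-P'(w\mid v)\}.$$
Since $1-x\ge4^{-x}$ on $[0,1/2]$, the distribution $P'$ passes with probability $\prod_w(1-P'(w\mid v))\ge1/4$. Given that it passes, the $U_w$ are independent and uniform on $[P'(w\mid v),1]$. Then $P$ fails with probability at least $1-e^{-\delta_v}\ge\delta_v/2$.

The mean of $\delta_v$ is the total variation distance between $P$ and $P'$. Hence they disagree on a random test with probability at least $1/40$.

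Haussler's packing theorem [10] states that a class of VC dimension $V$ whose members pairwise disagree with probability at least $\delta$ has at most $e(V+1)(2e/\delta)^V$ members. With $\delta=1/40$ this gives $V=\Omega(\log|\mathcal P|)$. □

It remains to express the tests with trees.

**Lemma 5.** *Let $s\ge2$, and let thresholds on two features form a grid with $G$ cells. There are at most $4G/s+1$ trees, with at most $s$ splits each, whose labelings express every function that is constant on the cells.*

*Proof.* Such a function is a linear combination of the $G$ indicators of the form "column at least $i$ and row at least $j$". Each indicator needs at most two splits, which settles $s\le4$.

For $s>4$, list the cells column by column and cut the list into $\lceil G/(s-3)\rceil\le4G/s+1$ runs of at most $s-3$ cells. One tree isolates the cells of a run by splitting first into columns and then into rows. It needs at most four further leaves, which get value 0, and so has at most $s$ splits. □

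*Proof of the lower bound in Theorem 3.* Let $D=\lfloor\min\{k,\log N\}/4\rfloor$. If $D$ is below a constant, the bound $N+1$ from Sect. 2.2 suffices. Otherwise take tests $(v^q,U^q)$, $q\in[n_0]$, from Lemma 4. By discarding tests we may assume $n_0\le D^22^D$. Put $B=\lfloor N/(32D2^D)\rfloor$. We divide three features into intervals.

- Feature 1 has columns of width $4\epsilon$, indexed in lexicographic order by $(\beta,u_D,u_{D-1},\dots,u_1)$ with $\beta\in[B]$.
- Feature 2 has rows indexed in lexicographic order by $w=(u_{D+1},\dots,u_{2D})$. All rows meet $[-\epsilon,\epsilon]$.
- Feature 3 has slabs of width $4\epsilon$, indexed by $q\in[n_0]$.

The outermost intervals are extended to infinity. For arbitrary $P_1,\dots,P_B\in\mathcal P$, consider the score
$$\log P_\beta(w\mid v)-\log U^q_w.$$

The $i$-th term of $\log P_\beta(w\mid v)$ depends only on $\beta$, the first $D-i+1$ bits of the column and the first $i$ bits of the row. It is therefore constant on the cells of a fixed grid with $B2^{D+1}$ cells. The term $\log U^q_w$ is constant on the cells of a grid with $n_02^D$ cells. By Lemma 5, one fixed forest expresses all these scores. Its number of trees is at most
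$$D+1+\frac{8BD2^D+4n_02^D}{s}\le\frac k2+\frac{N/4+N/4}{s}=k,$$
where we used $4D^24^D\le16^D/4\le N/4$.

Sample $(\beta,q)$ has label 0. It is centered in the column of $(\beta,v^q)$ and in slab $q$, and its second coordinate is 0. Its ball stays in this column and slab and meets every row. An attack therefore succeeds exactly when $P_\beta$ fails test $q$. The $P_\beta$ can be chosen independently, so all $Bn_0=\Omega(N\log D)$ samples are shattered. □

## 5 Consequences for Learning

### 5.1 Overfitting by Optimal Relabeling

Call a distribution on samples *realizable* for a forest if some labeling is correct with probability 1. In this case the optimal relabelings are those that are correct on every training sample.

**Corollary 1.** *Let $k,s\ge2$ and $1/k\le\eta\le1/2$. In the worst case over $(k,s)$-forests and realizable distributions, $\Theta(N\log k/\eta)$ independent training samples are necessary and sufficient to ensure, with probability at least $1/2$, that every optimal relabeling has adversarial error at most $\eta$. This holds both for arbitrary perturbation sets and for $l_\infty$ balls.*

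*Proof.* For $n\ge8/\eta$, the probability that some labeling is correct on all $n$ samples and has error above $\eta$ is at most $2\Pi(2n)2^{-\eta n/2}$ [4]. By (1) and $\eta\ge1/k$, this is below $1/2$ once $n$ is a large enough multiple of $N\log k/\eta$.

For the lower bound, Theorem 2 and Sect. 2.2 give $V=\Omega(N\log k)$ shattered $l_\infty$ samples, with $V\ge2$. Give one of them probability $1-2\eta$ and spread the rest evenly over the others. If $n\le(V-1)/(16\eta)$, Markov's inequality shows that, with probability at least $3/4$, fewer than half of the others are drawn. The labeling that is correct on exactly the drawn samples is then optimal and has error above $\eta$. □

In comparison, there are at most $2^{2N}$ ways to put class labels in the leaves. When one of them has zero error, $O(N/\eta)$ samples suffice by a union bound.

With real values, the extra factor can be avoided on realizable data by breaking ties well. Among the labelings with $\sigma_i\langle c,\phi(x)\rangle\le-1$ for all $i$ and all $x\in S(i)$, take the one of least Euclidean norm. Shifting and scaling a correct labeling shows that these constraints are feasible. By the optimality conditions and Carathéodory's theorem, at most $N+1$ constraints determine the solution. The standard leave-one-out argument then bounds its expected error by $(N+1)/(n+1)$. Similar gaps between empirical risk minimizers were found in multiclass learning by Daniely and Shalev-Shwartz [7].

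### 5.2 Learned Splits

In practice the splits and the leaf values are often fitted on the same data. Our upper bound extends to this case.

**Corollary 2.** *For $l_\infty$ perturbations, the adversarial loss of the class of all labeled $(k,s)$-forests on $\mathbb R^m$ has VC dimension $O(N\log(mN))$.*

*Proof.* Fix $n=aN$ balls with $a\ge2$. The leaf combinations that each ball reaches are determined by the tree shapes, the features of the splits, and the order of the thresholds among themselves and the endpoints of the balls. There are at most $(4m(4n+2N+1))^N$ such choices, and (1) applies to each. Shattering thus requires $2^a=O(mNka^4)$, which gives $a=O(\log(mN))$. □

### 5.3 Multiple-Instance Learning

In multiple-instance learning, a bag of points is positive if one of its points is. For halfspaces in $\mathbb R^k$ with $k\ge3$, the VC dimension on bags of size $r\ge2$ is $\Theta(k\log r)$ [17]. For unrestricted bags of Boolean vectors this gives only $O(k^2)$.

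**Corollary 3.** *Halfspaces on $\{0,1\}^k$ have VC dimension $(1+o(1))k\log k$ on bags of unrestricted size.*

*Proof.* A halfspace is a labeled forest of $k$ stumps, and a bag is a perturbation set with label 0. Theorem 1 gives the upper bound.

For the lower bound, take $b$ and $g$ as in Theorem 2. Use bias $1/2$ and $O(\log g)$ coordinates whose weights are powers of two. Divide the other coordinates into as many blocks of size $g$ as possible. Block $\beta$ gets weights $-\pi_\beta(j)$ from an ordering in Lemma 2.

For $r=H+i$, let bag $(\beta,i,p)$ contain the points that spell $r(r+1)/2$ on the first coordinates, restrict on block $\beta$ to a set $z$ with $|z|=r$ and $h(z)_p=1$, and vanish elsewhere. As before, the bag is positive exactly when the corresponding stored bit is 1. This shatters at least $(k-O(g))(b-3)$ bags. □

## 6 Conclusions

We determined how many adversarial samples a forest can fit arbitrarily when its real leaf values are relabeled jointly. For trees with at least two splits, an attacker multiplies the worst-case capacity by $(1+o(1))\log_2k$, and $l_\infty$ attacks are asymptotically as strong as arbitrary ones. With a fixed number $m\ge3$ of features, the factor is $\Theta(\log\min\{k,\log N\})$. Extending robust relabeling to whole forests thus needs far less data than earlier bounds allowed, but training optimality alone no longer gives the linear guarantee that it gives for one tree.

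Our lower bounds use constructed forests, and the constants in Theorem 3 are far from practical. We leave open the case of two features, the transition between Theorems 2 and 3 as the number of features grows, and the capacity of forests produced by common learners.

## References

1. Andriushchenko, M., Hein, M.: Provably robust boosted decision stumps and trees against adversarial attacks. In: NeurIPS (2019)
2. Attias, I., Kontorovich, A., Mansour, Y.: Improved generalization bounds for adversarially robust learning. J. Mach. Learn. Res. **23** (2022)
3. Bansal, N., Nikolov, A.: Discrepancy theory: an algorithmic and geometric perspective. arXiv:2608.00140 (2026)
4. Blumer, A., Ehrenfeucht, A., Haussler, D., Warmuth, M.K.: Learnability and the Vapnik-Chervonenkis dimension. J. ACM **36**(4), 929–965 (1989)
5. Chow, C.K.: On the characterization of threshold functions. In: Symposium on Switching Circuit Theory and Logical Design, pp. 34–38 (1961)
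6. Cullina, D., Bhagoji, A.N., Mittal, P.: PAC-learning in the presence of evasion adversaries. arXiv:1806.01471 (2018)
7. Daniely, A., Shalev-Shwartz, S.: Optimal learners for multiclass problems. In: COLT (2014)
8. Elizalde, S., Woods, K.: Bounds on the number of inference functions of a graphical model. Stat. Sinica **17** (2007)
9. Hanneke, S., Shaeiri, A.: Adversarially robust PAC learning with optimal VC rates. arXiv:2609.24260 (2026)
10. Haussler, D.: Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik-Chervonenkis dimension. J. Comb. Theory Ser. A **69**(2), 217–232 (1995)
11. Holenstein, T.: Parallel repetition: simplifications and the no-signaling case. In: STOC (2007)
12. Kantchelian, A., Tygar, J.D., Joseph, A.: Evasion and hardening of tree ensemble classifiers. In: ICML, pp. 2387–2396 (2016)
13. Matoušek, J., Welzl, E., Wernisch, L.: Discrepancy and approximations for bounded VC-dimension. Combinatorica **13**(4), 455–466 (1993)
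14. Montasser, O.: Bagging robustly learns VC classes with linear sample complexity. arXiv:2608.13514 (2026)
15. Montasser, O., Hanneke, S., Srebro, N.: VC classes are adversarially robustly learnable, but only improperly. In: COLT (2019)
16. Rosenberg, I.G.: Reduction of bivalent maximization to the quadratic case. Cahiers Centre Études Rech. Opér. **17**, 71–74 (1975)
17. Sabato, S., Tishby, N.: Multi-instance learning with any hypothesis class. J. Mach. Learn. Res. **13** (2012)
18. Sauer, N.: On the density of families of sets. J. Comb. Theory Ser. A **13**(1), 145–147 (1972)
19. Vos, D., Verwer, S.: Adversarially robust decision tree relabeling. In: ECML PKDD 2022. LNAI, vol. 13715, pp. 203–218 (2023)
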